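\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ph}{\widehat{\mathcal{P}}}
\newcommand{\Sh}{\widehat{S}}
\newcommand{\dv}{\operatorname{div}}

\title{A short proof of the field-of-values bounds for the preconditioned
grad-div stabilized equal-order discretization of the Oseen problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He and Olshanskii proved mesh-independent field-of-values and GMRES bounds for a
block triangular preconditioner of the Oseen problem discretized by grad-div and
pressure stabilized equal-order finite elements. This paper derives their theorem
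from one sum-of-squares identity and two elementary estimates. The argument needs
no Schur complement, no block inverse and no eigenvalue problem. As in the original
theorem, the discretization satisfies a stabilized inf-sup condition, the blocks of
the preconditioner are inverted exactly, and residuals are minimized in a dual energy
norm. The constants are explicit and are valid for every viscosity $\nu>0$ and every
grad-div parameter $\gamma\ge0$.
\end{abstract}

\noindent\textbf{Key words.} Oseen problem, block triangular preconditioner,
grad-div stabilization, field of values, GMRES

\section{Introduction}

Picard linearization of the incompressible Navier--Stokes equations leads to a
sequence of Oseen problems and, after discretization, to large nonsymmetric saddle
point systems. A standard way to solve them is GMRES with a block triangular
preconditioner \cite{ESW}. Among such preconditioners, those of Augmented Lagrangian
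(AL) type \cite{BO06} stand out for their weak dependence on the viscosity. The
augmentation can also be introduced before discretization, where it takes the form of
grad-div stabilization; see \cite{HR} for inf-sup stable elements and \cite{BFHM} for
a recent general framework with a spectral analysis of symmetric problems.

He and Olshanskii \cite{HO} developed this approach for pressure-stabilized
equal-order elements. Their main result \cite[Theorem~4.3]{HO} concerns the system
matrix $\K$, a block upper triangular preconditioner $\Ph$ with exactly inverted
diagonal blocks, and the lower bound $\mu(\cdot)$ of the field of values in a dual
energy inner product. Under a stabilized inf-sup condition, for an advection field of
unit size, $\nu\lesssim1$ and $\gamma\lesssim\nu^{-1}$, it states that
\begin{equation}\label{eq:HO}
 \mu(\K\Ph^{-1})\gtrsim\nu(\nu+\gamma),\qquad \mu(\Ph\K^{-1})\ge\tfrac12 ,
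\end{equation}
and that GMRES in this inner product converges with a factor of at most
$(1-\tilde c\,\nu(\nu+\gamma))^{1/2}$ per step, with $\tilde c>0$ independent of the
mesh, $\nu$ and $\gamma$.

Field-of-values analysis of block preconditioners for the Oseen problem goes back to
Klawonn and Starke \cite{KS}. It was put in a general framework by Loghin and Wathen
\cite{LW} and applied to AL preconditioners by Benzi and Olshanskii \cite{BO11}. Chen
and Greif \cite{CG} treat preconditioners for which the field of values contains the
origin, provided that the skew-symmetric part is small. The proof of \eqref{eq:HO} in
\cite{HO} follows \cite{KS}. It expresses $\K\Ph^{-1}$ and its inverse through the
nonsymmetric Schur complement $S$, bounds $S$ from below, and bounds $S^{-1}$ from
below with the help of an auxiliary saddle point problem. It then analyzes two
generalized eigenvalue problems and applies a residual estimate of Starke
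\cite{Starke}.

The present paper takes a shorter route. After the substitutions $z=\Ph x$ and
$z=\K x$, the two Rayleigh quotients behind \eqref{eq:HO} have the same numerator, the
inner product of $\K x$ and $\Ph x$. This numerator is a sum of squares in which the
advection matrix does not appear explicitly, and the squares control both denominators.

Several ingredients are known. The two estimates of Lemma~\ref{lem:two} use the same
Cauchy--Schwarz and inf-sup steps as the proofs of \cite[Theorem~3.2 and
Lemma~4.2]{HO}. There they are applied to velocity--pressure pairs that solve the
homogeneous momentum equation, and here to arbitrary pairs. Direct expansion of a
field-of-values numerator is used for Biot's model by Adler, Gaspar, Hu, Rodrigo and
Zikatanov \cite[Theorem~4]{AGHRZ}, who build on \cite{LW,MHHX}. Their leading block is
symmetric, and their expansion contains the Schur complement. Finally, comparing a
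minimal residual method with a Richardson step is a classical device
\cite{EES,Starke}.

The paper thus offers (i) a self-contained proof of \cite[Theorem~4.3]{HO} in which a
single identity gives both field-of-values bounds and the GMRES estimate, and (ii)
explicit constants, obtained without upper bounds on $\nu$ or $\gamma$. The Schur
complement estimates used in \cite{HO} come out as consequences.

Section~\ref{sec:fe} fixes the discretization and the assumptions.
Section~\ref{sec:alg} introduces the matrices and proves the two estimates. The
identity and the main theorem are in section~\ref{sec:fov}, and
section~\ref{sec:con} concludes.

\section{Finite element formulation}\label{sec:fe}

On a bounded polygonal or polyhedral domain $\Omega\subset\mathbb R^d$, $d=2,3$,
consider the Oseen problem
\[
 -\nu\Delta\bm u+(\bm a\cdot\nabla)\bm u+\nabla p=\bm f,\quad \dv\bm u=0
 \quad\text{in }\Omega,\qquad \bm u=\bm 0\quad\text{on }\partial\Omega .
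\]
Here $\nu>0$, and $\bm a$ is smooth, divergence free and normalized by
$\|\bm a\|_{L^\infty(\Omega)}=1$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the
$L^2(\Omega)$ inner product and norm. For $\bm v\in H^1_0(\Omega)^d$ we have
\begin{equation}\label{eq:basic}
 \|\bm v\|\le c_f\|\nabla\bm v\|,\qquad \|\dv\bm v\|\le\|\nabla\bm v\|,\qquad
 (\bm a\cdot\nabla\bm v,\bm v)=0 .
\end{equation}
The first relation is the Poincar\'e--Friedrichs inequality. The other two follow by
integration by parts, which gives
$\|\nabla\bm v\|^2=\|\dv\bm v\|^2+\|\operatorname{curl}\bm v\|^2$ and
$2(\bm a\cdot\nabla\bm v,\bm v)=-(\dv\bm a,|\bm v|^2)$.

Let $\bm V_h\subset H^1_0(\Omega)^d$ and $Q_h\subset L^2_0(\Omega)$ be finite element
spaces. In \cite{HO} they have equal polynomial order, but this plays no role below.
Set $b(\bm v,q)=-(q,\dv\bm v)$, and let $s(\cdot,\cdot)$ be a symmetric positive
semidefinite form on $Q_h$. As in \cite{HO}, we assume the stabilized inf-sup
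condition
\begin{equation}\label{eq:infsup}
 \delta_0\|q_h\|\le\sup_{0\ne\bm v_h\in\bm V_h}
 \frac{b(\bm v_h,q_h)}{\|\nabla\bm v_h\|}+s(q_h,q_h)^{1/2}
 \qquad\forall\,q_h\in Q_h ,
\end{equation}
with $\delta_0>0$ independent of $h$. Decreasing $\delta_0$ if necessary, we take
$\delta_0\le1$.

Given a grad-div parameter $\gamma\ge0$, put $\sigma=\nu+\gamma$. The discrete
solution $(\bm u_h,p_h)\in\bm V_h\times Q_h$ is defined by
\begin{equation}\label{eq:fe}
\begin{aligned}
 \nu(\nabla\bm u_h,\nabla\bm v_h)+\gamma(\dv\bm u_h,\dv\bm v_h)
 +(\bm a\cdot\nabla\bm u_h,\bm v_h)+b(\bm v_h,p_h)&=\langle\bm f,\bm v_h\rangle,\\
 b(\bm u_h,q_h)-\sigma^{-1}s(p_h,q_h)&=0
\end{aligned}
\end{equation}
for all $(\bm v_h,q_h)\in\bm V_h\times Q_h$. The symbols $\lesssim$ and $\gtrsim$ hide
positive constants that do not depend on $h$, $\nu$ or $\gamma$.

\section{Algebraic problem and two estimates}\label{sec:alg}

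Fix bases of $\bm V_h$ and $Q_h$. Coefficient vectors $u,v\in\mathbb R^n$ and
$p,q\in\mathbb R^m$ correspond to functions $\bm u_h,\bm v_h$ and $p_h,q_h$. With
$\langle\cdot,\cdot\rangle$ the Euclidean inner product, define matrices by
\begin{gather*}
 \langle A_su,v\rangle=\nu(\nabla\bm u_h,\nabla\bm v_h)+\gamma(\dv\bm u_h,\dv\bm v_h),
 \qquad \langle Nu,v\rangle=(\bm a\cdot\nabla\bm u_h,\bm v_h),\\
 \langle Bu,q\rangle=b(\bm u_h,q_h),\qquad
 \langle Cp,q\rangle=\sigma^{-1}s(p_h,q_h),\qquad
 \langle Mp,q\rangle=(p_h,q_h).
\end{gather*}
The matrix of \eqref{eq:fe} is
\[
 \K=\begin{pmatrix}A_\gamma&B^T\\ B&-C\end{pmatrix},\qquad A_\gamma=A_s+N,
\]
and the pressure preconditioner of \cite{HO} is $\Sh=\sigma^{-1}M+C$. Both $A_s$ and
$\Sh$ are symmetric positive definite. For a symmetric positive semidefinite matrix
$F$ we write $\langle\cdot,\cdot\rangle_F=\langle F\cdot,\cdot\rangle$, and
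$\|\cdot\|_F$ for the associated seminorm. In particular,
$\|q\|_{\Sh}^2=\sigma^{-1}\|q_h\|^2+\|q\|_C^2$. From \eqref{eq:basic} and
$\nu\|\nabla\bm u_h\|^2\le\|u\|_{A_s}^2$ we get $\langle Nu,u\rangle=0$ and
\begin{equation}\label{eq:elem}
 \sigma\|\dv\bm v_h\|^2\le\|v\|_{A_s}^2\le\sigma\|\nabla\bm v_h\|^2,\qquad
 |\langle Nu,v\rangle|\le c_f\nu^{-1/2}\|u\|_{A_s}\|\nabla\bm v_h\| .
\end{equation}
All the bounds below are expressed through the constant
\begin{equation}\label{eq:Lambda}
 \Lambda=\frac1{\delta_0^2}\Big(2+\frac{c_f^2}{\nu\sigma}\Big)\ge2 .
\end{equation}

\begin{lemma}\label{lem:two}
Assume \eqref{eq:infsup}. Given $u\in\mathbb R^n$ and $p\in\mathbb R^m$, define
$w\in\mathbb R^n$ by
\begin{equation}\label{eq:w}
 A_sw=A_\gamma u+B^Tp,\qquad\text{that is,}\qquad B^Tp=A_s(w-u)-Nu .
\end{equation}
Then
\begin{align}
 \|Bu-Cp\|_{\Sh^{-1}}^2&\le\|u\|_{A_s}^2+\|p\|_C^2,\label{eq:one}\\
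 \sigma^{-1}\|p_h\|^2&\le\Lambda\big(\|w-u\|_{A_s}^2+\|u\|_{A_s}^2+\|p\|_C^2\big).
 \label{eq:two}
\end{align}
\end{lemma}

\begin{proof}
For any $q\in\mathbb R^m$, the Cauchy--Schwarz inequality and \eqref{eq:elem} give
\[
 \langle Bu-Cp,q\rangle\le\|u\|_{A_s}\,\sigma^{-1/2}\|q_h\|+\|p\|_C\|q\|_C
 \le\big(\|u\|_{A_s}^2+\|p\|_C^2\big)^{1/2}\|q\|_{\Sh}.
\]
The choice $q=\Sh^{-1}(Bu-Cp)$ yields \eqref{eq:one}.

For any $v\in\mathbb R^n$, \eqref{eq:w} and \eqref{eq:elem} give
\[
 b(\bm v_h,p_h)=\langle w-u,v\rangle_{A_s}-\langle Nu,v\rangle
 \le\big(\sigma^{1/2}\|w-u\|_{A_s}+c_f\nu^{-1/2}\|u\|_{A_s}\big)\|\nabla\bm v_h\| .
\]
Insert this and $s(p_h,p_h)^{1/2}=\sigma^{1/2}\|p\|_C$ into \eqref{eq:infsup} and
divide by $\sigma^{1/2}$:
\[
 \delta_0\sigma^{-1/2}\|p_h\|\le\|w-u\|_{A_s}+c_f(\nu\sigma)^{-1/2}\|u\|_{A_s}+\|p\|_C .
\]
The Cauchy--Schwarz inequality in $\mathbb R^3$ now yields \eqref{eq:two}.
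\end{proof}

\section{Block preconditioner and convergence analysis}\label{sec:fov}

The preconditioner of \cite{HO} and the matrix defining the inner product are
\[
 \Ph=\begin{pmatrix}A_\gamma&B^T\\0&-\Sh\end{pmatrix},\qquad
 \M=\begin{pmatrix}A_s&0\\0&\Sh\end{pmatrix}.
\]
Since $\langle A_\gamma u,u\rangle=\|u\|_{A_s}^2$, the matrices $A_\gamma$ and $\Ph$
are nonsingular. For a square matrix $\mathcal B$ of order $n+m$, let
\[
 \mu(\mathcal B)=\inf_{0\ne z\in\mathbb R^{n+m}}
 \frac{\langle\mathcal Bz,z\rangle_{\M^{-1}}}{\|z\|_{\M^{-1}}^2}.
\]
As in \cite{HO}, GMRES is preconditioned from the right and run in the inner product
$\langle\cdot,\cdot\rangle_{\M^{-1}}$. By definition, its $k$th residual $r_k$ has the
least $\M^{-1}$-norm among the vectors $\pi(\K\Ph^{-1})r_0$, where $\pi$ is a
polynomial of degree at most $k$ with $\pi(0)=1$.

\begin{theorem}\label{thm:main}
In the setting of section~\ref{sec:fe}, with \eqref{eq:infsup} in force, let $\nu>0$
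and $\gamma\ge0$. Then $\K$ is nonsingular,
\begin{equation}\label{eq:fov}
 \mu(\K\Ph^{-1})\ge\frac1{2\Lambda}
 =\frac{\delta_0^2\,\nu(\nu+\gamma)}{4\nu(\nu+\gamma)+2c_f^2},
 \qquad \mu(\Ph\K^{-1})\ge\frac12,
\end{equation}
and the GMRES residuals satisfy
\begin{equation}\label{eq:gmres}
 \|r_k\|_{\M^{-1}}\le\Big(1-\frac1{4\Lambda}\Big)^{k/2}\|r_0\|_{\M^{-1}} .
\end{equation}
In particular, if $\nu\lesssim1$ and $\gamma\lesssim\nu^{-1}$, then \eqref{eq:HO} holds
and
\[
 \|r_k\|_{\M^{-1}}\le\big(1-\tilde c\,\nu(\nu+\gamma)\big)^{k/2}\|r_0\|_{\M^{-1}}
\]
with $\tilde c>0$ independent of $h$, $\nu$ and $\gamma$.
\end{theorem}

\begin{proof}
Let $x=(u,p)$ be arbitrary and take $w$ from \eqref{eq:w}, so that
\[
 \K x=\begin{pmatrix}A_sw\\ Bu-Cp\end{pmatrix},\qquad
 \Ph x=\begin{pmatrix}A_sw\\ -\Sh p\end{pmatrix}.
\]
Testing \eqref{eq:w} with $u$ removes the advection term and leaves
$\langle Bu,p\rangle=\langle w-u,u\rangle_{A_s}$. Hence
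\begin{equation}\label{eq:identity}
\begin{aligned}
 E:=2\langle\K x,\Ph x\rangle_{\M^{-1}}
 &=2\|w\|_{A_s}^2-2\langle Bu,p\rangle+2\|p\|_C^2\\
 &=\|w\|_{A_s}^2+\|w-u\|_{A_s}^2+\|u\|_{A_s}^2+2\|p\|_C^2 .
\end{aligned}
\end{equation}
Comparing this sum with \eqref{eq:one} and \eqref{eq:two}, and using $\Lambda\ge1$, we
obtain
\begin{align}
 \|\K x\|_{\M^{-1}}^2&=\|w\|_{A_s}^2+\|Bu-Cp\|_{\Sh^{-1}}^2\le E,\label{eq:K}\\
 \|\Ph x\|_{\M^{-1}}^2&=\|w\|_{A_s}^2+\|p\|_C^2+\sigma^{-1}\|p_h\|^2\le\Lambda E.
 \label{eq:P}
\end{align}
If $\K x=0$, then $E=0$, and \eqref{eq:P} forces $x=0$. So $\K$ is nonsingular. With
$z=\Ph x$, inequality \eqref{eq:P} is the first bound in \eqref{eq:fov}. With
$z=\K x$, inequality \eqref{eq:K} is the second.

For $z=\Ph x$, the same two inequalities give
\[
 \big\|(I-\tfrac12\K\Ph^{-1})z\big\|_{\M^{-1}}^2
 =\|z\|_{\M^{-1}}^2-\tfrac12E+\tfrac14\|\K x\|_{\M^{-1}}^2
 \le\|z\|_{\M^{-1}}^2-\tfrac14E
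 \le\Big(1-\frac1{4\Lambda}\Big)\|z\|_{\M^{-1}}^2 ,
\]
and \eqref{eq:gmres} follows by taking $\pi(t)=(1-t/2)^k$.

Finally, if $\nu\lesssim1$ and $\gamma\lesssim\nu^{-1}$, then $\nu(\nu+\gamma)\le L$
for a constant $L$. Therefore $1/(4\Lambda)\ge\tilde c\,\nu(\nu+\gamma)$ with
$\tilde c=\delta_0^2/(8L+4c_f^2)$.
\end{proof}

The proof of the theorem is complete. The two remarks below recover the related
statements of \cite{HO}.

\begin{remark}
Let $S=BA_\gamma^{-1}B^T+C$ and choose $u=-A_\gamma^{-1}B^Tp$. Then $w=0$,
$Bu-Cp=-Sp$, and \eqref{eq:identity} reads
$E/2=\langle Sp,p\rangle=\|u\|_{A_s}^2+\|p\|_C^2$. Thus \eqref{eq:one} and
\eqref{eq:P} become
\[
 \|Sp\|_{\Sh^{-1}}^2\le\langle Sp,p\rangle,\qquad
 \|p\|_{\Sh}^2\le2\Lambda\langle Sp,p\rangle .
\]
Taking $p=S^{-1}q$ in the first inequality and $p=\Sh^{-1}q$ in the second gives
\cite[Lemma~4.2]{HO}. If $S\varphi=\lambda\Sh\varphi$ with $\varphi\ne0$, summing each
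inequality over the real and imaginary parts of $\varphi$ gives
$|\lambda|^2\le\Re\lambda$ and $\Re\lambda\ge1/(2\Lambda)$. This implies
\cite[Theorem~3.2]{HO}.
\end{remark}

\begin{remark}
Suppose that $\Sh$ is replaced, in both $\Ph$ and $\M$, by a symmetric positive
definite $\widetilde S$ with $\alpha_1\widetilde S\le\Sh\le\alpha_2\widetilde S$,
$\alpha_1,\alpha_2>0$. Identity \eqref{eq:identity} does not change, because the
pressure block cancels in it. Since
$\|\cdot\|_{\widetilde S}^2\le\alpha_1^{-1}\|\cdot\|_{\Sh}^2$ and
$\|\cdot\|_{\widetilde S^{-1}}^2\le\alpha_2\|\cdot\|_{\Sh^{-1}}^2$, the two lower
bounds in \eqref{eq:fov} remain valid after multiplication by $\min\{1,\alpha_1\}$ and
$\min\{1,\alpha_2^{-1}\}$, respectively.
\end{remark}

\section{Conclusions}\label{sec:con}

The field-of-values and GMRES bounds of He and Olshanskii follow from the identity
\eqref{eq:identity} and the two estimates of Lemma~\ref{lem:two}. The bound
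$\mu(\Ph\K^{-1})\ge\frac12$ uses only the skew-symmetry of the advection term. The
size of that term and the inf-sup constant enter once, in \eqref{eq:two}, and produce
the factor $\nu(\nu+\gamma)$.

The limitations of the original theorem remain. The velocity block is inverted
exactly, and the convergence bound is uniform as $\nu\to0$ only if
$\gamma\gtrsim\nu^{-1}$. In particular, the estimate does not explain the robustness
observed numerically in \cite{HO} for the fixed value $\gamma=0.1$.

\end{document}
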